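# Placing Rebels on Networks with Dispersed Influence: A Higher-Order Kadison–Singer Theorem for the Heterogeneous DeGroot Model

Claude

*Autonomous unpublished manuscript*

**Summary.** In the DeGroot model with rebels, the speed at which opinions approach 1/2 is governed by the matrix $SA$. Here $A$ is the learning topology, and the diagonal sign matrix $S$ records who is a rebel. Suppose that $A$ is irreducible and that all entries of $A$ and of its time reversal are at most $\delta$. A connected unweighted undirected network of minimum degree $d$ satisfies this with $\delta=1/d$. We prove that the rebels can be placed so that $SA$ has spectral radius at most $\varepsilon=O(\sqrt\delta\log\log(16/\delta))$, whatever the size and the bottlenecks of the network. For $\alpha\le1/2$, a fraction $\alpha\pm\varepsilon/2$ of rebels achieves $1-2\alpha+\varepsilon$. In the worst case these bounds are optimal up to the $\log\log$ factor in $\varepsilon$. They follow from an extension of the Kadison–Singer theorem to products $WSWS\cdots SW$, where $W$ is a contraction with small entries, rows and columns, and every position holds the same sign matrix.

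## 1 Introduction

A theory of social learning should say where opinions go and how fast they get there. In the model of DeGroot (1974), the second question is answered by the eigenvalues of the learning topology, so one bottleneck can slow down a whole society. Golub and Jackson (2010) asked how far the behavior of such a society can be changed by mixing in players of another kind.

Cao, Yang, Qu and Yang (2012) mixed in *rebels*, who move toward the opposite of their neighbors' average. They showed that, under weak conditions, all opinions then tend to 1/2, and they called this the doctrine of the mean. Galam (2004) had found a similar effect of contrarians in a voter model. Convergence criteria for general antagonistic interactions were developed by Altafini (2013) and Eger (2016). Cao et al. left open the convergence rate of a mixed population, observing that the relevant eigenvalues need not be related to those of the network.

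We ask how fast rebels can moderate a given society when they are well placed. For networks in which influence is dispersed, the answer is: almost as fast as on a complete graph. On every connected undirected network of minimum degree $d$, some placement gives
$$\rho(SA)=O\!\left(\frac{\log\log d}{\sqrt d}\right)\qquad(d\ge16).$$
On the complete graph of degree $d$, no placement beats $1/\sqrt d$. Theorem 3 also covers weighted and directed networks whose weights and time-reversed weights are small, and any fraction of rebels up to one half. For undirected networks, it places the large eigenvalues of $SA$ near a rescaled copy of the spectrum of $A$.

The problem resembles the signing problem of Bilu and Linial (2006), but with one sign per *vertex* instead of one per edge. This changes its nature. Vertex signs leave all singular values of $A$ unchanged, so every gain must come from cancellation in powers of a non-normal matrix.

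The solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava (2015) produces one such cancellation. On a $d$-regular graph it gives $\|ASA\|=O(d^{-1/2})$, and hence $\rho(SA)=O(d^{-1/4})$. We know of no better bound independent of the number of players that follows from earlier work. To reach the exponent $1/2$, every occurrence of $S$ in $ASAS\cdots SA$ must contribute a cancellation, although the same signs are reused throughout. Theorem 2 provides this. Its first-order case contains Weaver's (2004) form of the Kadison–Singer theorem.

Our proof is closest to the recent rounding proofs of that theorem by Ezeunala and Jiang (2026), Kathuria (2026), Song and Yue (2026a), and the proof communicated by Bansal (2027). Concave coordinate budgets, the freezing of expensive coordinates, and a trace argument on directions that preserve the slacks all appear in those works. Song and Yue (2026b) use Schatten norms to smooth the cost of a block. These papers treat sums that are linear in the signs, and they rely on a positive definite resolvent. Our resolvent is indefinite. We therefore track the flatness of its entries, and we cancel its drift by an auxiliary matrix that is removed at the end. This cancellation is in the spirit of stochastic characteristics in random matrix theory (von Soosten and Warzel, 2019).

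Section 2 describes the model and collects two analytic lemmas. Section 3 proves the results and discusses their sharpness. Section 4 lists what remains open.

## 2 Model Description and Preliminaries

There are $n$ players and an irreducible stochastic matrix $A$. Put $s_j=1$ if player $j$ is a conformist and $s_j=-1$ if she is a rebel, and let $S=\operatorname{diag}(s)$. This is the matrix $2U-I$ of Cao et al. With a common confidence level $\lambda\in[0,1]$, opinions evolve by
$$x_j(t+1)=\lambda x_j(t)+(1-\lambda)\begin{cases}(Ax(t))_j,&s_j=1,\\ 1-(Ax(t))_j,&s_j=-1.\end{cases}$$
Equivalently,
$$x(t)-\tfrac12\mathbf 1=\big(\lambda I+(1-\lambda)SA\big)^t\big(x(0)-\tfrac12\mathbf 1\big).\tag{1}$$
We write $\rho(\cdot)$ for the spectral radius, $\sigma(\cdot)$ for the spectrum, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norm.

Let $\pi$ be the stationary distribution of $A$, and let $\|v\|_\pi^2=\sum_j\pi_j|v_j|^2$. The time reversal $\overleftarrow A_{kj}=\pi_jA_{jk}/\pi_k$ is the share of $k$'s social influence that she owes to $j$.

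**Definition 1.** *The topology $A$ is $\delta$-dispersed if all entries of $A$ and $\overleftarrow A$ are at most $\delta$.*

For undirected weighted networks $\overleftarrow A=A$, and for doubly stochastic matrices $\overleftarrow A=A^T$. In both cases the condition only says that nobody puts weight more than $\delta$ on one neighbor.

**Definition 2.** *A complex square matrix $W$ is $\delta$-flat if $\|W\|\le1$, every entry has modulus at most $\delta$, and every row and column has squared Euclidean norm at most $\delta$.*

We shall work with $n\times n$ block matrices whose blocks $M_{kl}$ are $r\times r$, with $r$ even. A vector $v\in\mathbb R^n$ is identified with $\operatorname{diag}(v)\otimes I_r$.

**Definition 3.** *A block matrix is odd if it is Hermitian and every block has the form $\begin{pmatrix}0&*\\ *&0\end{pmatrix}$, with parts of size $r/2$. We put $J=\begin{pmatrix}0&I\\ I&0\end{pmatrix}$.*

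An odd matrix anticommutes with $I_n\otimes\operatorname{diag}(I,-I)$, so its spectrum is symmetric about zero.

In the next two lemmas, $\eta>0$, and $p\ge4$ is an even integer with $2^p\ge r$. Thus $\|X\|\le\|X\|_p\le2\|X\|$ for $r\times r$ matrices.

**Lemma 1.** *The function $\varphi(X)=(\eta^p+\|X\|_p^p)^{2/p}$ is smooth, and*
$$|\varphi'(X)[Y]|\le2\sqrt{\varphi(X)}\,\|Y\|_p,\qquad 0\le\varphi''(X)[Y,Y]\le2p\|Y\|_p^2 .$$

**Proof.** We have $\varphi(X)=\|\eta\oplus X\|_p^2$. Apply the triangle inequality, convexity, and the inequality of Ball, Carlen and Lieb (1994), valid for $p\ge2$:
$$\|X+Y\|_p^2+\|X-Y\|_p^2\le2\|X\|_p^2+2(p-1)\|Y\|_p^2.\qquad\Box$$

**Lemma 2.** *For $X\succeq0$, put $\chi=(\eta^p+\operatorname{tr}X^p)^{1/p}$ and $g(X)=\chi+\frac1r\operatorname{tr}X$. Then $\|X\|\le g(X)\le\eta+3\|X\|$. The gradient $\Gamma=(X/\chi)^{p-1}+I/r$ of $g$ has $\operatorname{tr}\Gamma\le3$. For Hermitian $Y$,*
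$$g''(X)[Y,Y]\le8p\operatorname{tr}(\Gamma Y^2)/g(X).$$

**Proof.** The first two claims follow from Hölder's inequality and $r^{1/p}\le2$. Weighted AM–GM in an eigenbasis of $X$ gives $\operatorname{tr}(X^iYX^{p-2-i}Y)\le\operatorname{tr}(X^{p-2}Y^2)$. Hence
$$g''[Y,Y]\le\frac p\chi\operatorname{tr}\big((X/\chi)^{p-2}Y^2\big).$$
For $y\in[0,1]$ we have $y^{p-2}\le2y^{p-1}+2^{2-p}\le4(y^{p-1}+1/r)$. Finally, $g\le2\chi$. $\Box$

## 3 Main Results

We first control a single resolvent. From it we obtain bounds on powers, and then the result on rebels.

### 3.1 The basic case of one resolvent

**Theorem 1.** *There is an absolute constant $K\ge1$ with the following property. Let $p\ge4$ be even with $2^p\ge r$, let $a=Kp$, and let $0<\omega\le1$. Suppose that $M$ is odd and that, for all $k,l$,*
$$\|M\|\le\frac1{4\omega},\qquad\|M_{kl}\|\le\frac{\omega}{(6a)^2},\qquad\sum_j\|M_{kj}\|^2\le\frac1{(6a)^2}.$$
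*Then for every $z^0\in[-1,1]^n$ there is $s\in\{\pm1\}^n$ such that, with $\Xi_s=\operatorname{diag}(s-z^0)\otimes J$, the matrix $I-M\Xi_s$ is invertible and*
$$\|(I-M\Xi_s)^{-1}M\|\le2/\omega .$$

**Proof.** All constants in $O(\cdot)$ are absolute and independent of $K$. Put $\eta=\omega/(n(6a)^2)$ and $\psi(z)=a(a-z^2)$. On $[-1,1]$,
$$a^2/2\le\psi\le a^2,\qquad\psi''=-2a,\qquad(\psi')^2\le8\psi .$$

**Step 1: States.** A *state* consists of $z\in[-1,1]^n$, $e\in[0,\infty)^n$, $D\in(0,\infty)^n$ and an odd matrix $E$ with $-e\preceq E\preceq e$. Writing $\Xi=\operatorname{diag}(z-z^0)\otimes J+E$, we require that $I-M\Xi$ be invertible and that
$$G=(I-M\Xi)^{-1}M\qquad\text{satisfy}\qquad\|D^{1/2}GD^{1/2}\|<1 .$$
The matrix $G$ is odd. Define
$$P=G(D^{-1}-G)^{-1}G\succeq0,\qquad R=G+P=\big(I-M(\Xi+D)\big)^{-1}M .$$
The norm condition gives
$$G\preceq D^{-1},\qquad GDG\preceq2P.\tag{2}$$
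Adding $\Theta$ to $\Xi$ changes $G$ into $G+G\Theta G+G\Theta G\Theta G+\cdots$. The same expansion holds for $R$ when $\Theta$ is added to $\Xi+D$.

Call $k$ *live* if $|z_k|<1$, and let $\Lambda$ be the set of live indices. **All sums over indices below run over $\Lambda$.** For $k,l\in\Lambda$, put $\psi_k=\psi(z_k)$ and $H_{kl}=\varphi(G_{kl})=H_{lk}>0$. Define
$$u_k=\sum_lH_{kl}D_l,\qquad f_k=\Big(H_{kk}+\sum_l\psi_lH_{kl}^2\Big)^{1/2},\qquad g_k=g(P_{kk}),$$
$$F_k=u_k+f_k+g_k,\qquad c_k=D_k-\omega-2e_k-\psi_kF_k .$$
A state is *feasible* if $D_k\ge\omega+2e_k$ for every $k$, and $c_k\ge0$ for every live $k$.

**Step 2: The first and last states.** Take $z=z^0$, $E=0$, $e=0$ and $D=2\omega\mathbf 1$. Then $G=M$, $\|D^{1/2}GD^{1/2}\|\le1/2$ and $P\preceq4\omega M^2$. With $\ell=6a$ we have $H_{kl}\le5\omega^2/\ell^4$ and $\sum_lH_{kl}\le5/\ell^2$. Therefore
$$u_k\le10\omega/\ell^2,\qquad f_k\le3\omega/\ell^2,\qquad g_k\le13\omega/\ell^2 .$$
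So $\psi_kF_k\le\omega$, and this state is feasible.

Now suppose that some feasible state has no live index, and let $s=z$. Then
$$I-M\Xi_s=(I-M\Xi)(I+GE),\qquad\|D^{-1/2}ED^{-1/2}\|\le\tfrac12 .$$
A Neumann series shows that $I+GE$ is invertible and that $\|D^{1/2}(I+GE)^{-1}GD^{1/2}\|\le2$. Since $D\succeq\omega I$, the theorem follows.

We therefore fix a feasible *reference state* with the fewest live indices, assume $\Lambda\ne\emptyset$, and derive a contradiction.

**Step 3: An extremal state.** Let $\mathcal S$ be the set of feasible states with live set $\Lambda$ that agree with the reference state except in $z_k,e_k,D_k,E_{kl}$ for $k,l\in\Lambda$. Every state in $\mathcal S$ satisfies
$$m_k:=\psi_kF_k<2\qquad(k\in\Lambda).\tag{3}$$
Otherwise, round $z_k$ to a nearest sign, make the opposite change in $E_{kk}$ so that $\Xi$ is unchanged, and increase $e_k$ by 1. The other $F_l$ can only decrease. This gives a feasible state with fewer live indices.

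We claim that $\mathcal S$ is compact. It is bounded, because $\eta^2D_k\le F_k<2$ and $e_k\le D_k$. Consider a convergent sequence in $\mathcal S$. Since $\|G\|\le1/\omega$ and $(I-M\Xi)(I+G\Xi)=I$, the matrix $I-M\Xi$ is invertible in the limit. There, $\|D^{1/2}GD^{1/2}\|\le1$.

To see that this inequality is strict, put $\Theta=(\Xi+D)-(\Xi_{\rm ref}+D_{\rm ref})$. This matrix is bounded and supported on $\Lambda\times\Lambda$, and
$$\det\big(I-M(\Xi_{\rm ref}+D_{\rm ref})\big)=\det\big(I-M(\Xi+D)\big)\det(I+R_{\Lambda\Lambda}\Theta_{\Lambda\Lambda}).$$
The left side is a nonzero constant. The last factor is bounded, since $P\succeq0$ and $\|P_{kk}\|\le F_k<2$ on $\Lambda$. Hence $I-M(\Xi+D)=(I-M\Xi)(I-GD)$ is invertible in the limit. The odd matrix $D^{1/2}GD^{1/2}$ thus has neither $1$ nor $-1$ as an eigenvalue, so its norm is less than 1. The limit is therefore a feasible state. By minimality its live set is still $\Lambda$, which proves the claim.

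Choose a state in $\mathcal S$ that maximizes $\min_{k\in\Lambda}c_k$. Let $\Gamma_k$ be the gradient of $g$ at $P_{kk}$, and write $|Y|_k^2=\operatorname{tr}(\Gamma_kYY^*)$. Then
$$|Y|_k^2\le3\|Y\|^2,\qquad|YY'|_k\le|Y|_k\|Y'\|.$$
The Jacobian of $c$ with respect to $D_\Lambda$ is $I-L$, where
$$L_{kl}=\psi_k\big(H_{kl}+|R_{kl}|_k^2\big)>0 .$$
No direction increases all the smallest $c_k$ at once. By Gordan's theorem of the alternative, there is a nonzero $q\ge0$, supported on the smallest $c_k$, with $q^TL=q^T$. Since $L$ is positive, every $q_k$ is positive, and so all $c_k$ are equal. By the Perron–Frobenius theorem, the range of $I-L$ is $q^\perp$. With $\nu_k=q_k\psi_k$, we have
$$q_l=\sum_k\nu_k\big(H_{kl}+|R_{kl}|_k^2\big),\qquad\text{and hence}\qquad\sum_k\nu_k|P_{kl}|_k^2\le6q_l .\tag{4}$$

For $h,b\in\mathbb R^\Lambda$, extended by zero, consider the curve
$$z+\theta h,\qquad D+\theta b,\qquad E-\theta^2Q,\qquad e+\theta^2\hat e .$$
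Here $Q$ is odd and supported on $\Lambda\times\Lambda$, the vector $\hat e$ is supported on $\Lambda$, and $-\hat e\preceq Q\preceq\hat e$. Dots denote derivatives at $\theta=0$.

Call $(h,b)$ *tangent* if $\dot c_k=0$ for all $k\in\Lambda$. This condition does not involve $Q$ or $\hat e$. Tangent vectors form a linear space of dimension at least $|\Lambda|$.

Every tangent vector satisfies $\sum_kq_k\ddot c_k\le0$. Otherwise, since the range of $I-L$ is $q^\perp$, a correction of order $\theta^2$ to $D$ would make every $\ddot c_k$ positive, contrary to maximality. Writing out this inequality gives
$$0\le4\sum_kq_k\hat e_k-2a\sum_kq_kF_kh_k^2+2\sum_kq_k\psi_k'h_k\dot F_k+\sum_k\nu_k\ddot F_k .\tag{5}$$

**Step 4: A random tangent vector.** Put
$$w_l=q_lF_l+\sum_k\nu_k\frac{H_{kl}^2}{f_k},\qquad\tau=\sum_l\psi_lF_l^2=\sum_lm_lF_l>0 .$$
Introduce coordinates $(\gamma,\beta)$ by
$$h_l=\gamma_lF_l\sqrt{\psi_l/w_l},\qquad b_l=\beta_l\sqrt{m_l/q_l}.$$
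Since $m_l\le D_l$, equation (4) gives
$$\sum_{k,l}\nu_kH_{kl}\frac{b_l^2}{D_l}\le\sum_lq_l\frac{b_l^2}{D_l}\le\sum_lq_l\frac{b_l^2}{m_l}=|\beta|^2 .\tag{6}$$
Let $\Pi$ be the orthogonal projection onto the tangent space in these coordinates. Let $(\gamma,\beta)$ be a centered Gaussian vector with covariance $\Pi$.

Call a positive semidefinite quadratic form in $(h,b)$ *small* if, for every $l$, its coefficient of $h_l^2$ is $O(w_l)$ and its coefficient of $b_l^2$ is $O(q_lF_l)$. Such a form has trace $O(\tau)$ in the coordinates $(\gamma,\beta)$. Since $\Pi\preceq I$, **every small form has expectation $O(\tau)$.**

Write $\mathbf h=\operatorname{diag}(h)\otimes J$, and choose
$$Q=\mathbb E[\mathbf hG\mathbf h],\qquad\hat e_l=\sum_j\|Q_{lj}\|\sqrt{q_j/q_l}.$$
Then $Q$ is odd, and weighted AM–GM gives $-\hat e\preceq Q\preceq\hat e$. This choice cancels the drift of $G$:
$$\dot G=G\mathbf hG,\qquad\mathbb E\ddot G=2G\big(\mathbb E[\mathbf hG\mathbf h]-Q\big)G=0 .\tag{7}$$

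**Step 5: The terms $u_k$ and $f_k$.** Define
$$V_{kj}=\frac{\dot H_{kj}^2}{H_{kj}}+\frac1p\,\varphi''(G_{kj})[\dot G_{kj},\dot G_{kj}].$$
This is a positive semidefinite form in $h$. Since $\|G_{kl}JG_{lj}\|_p^2\le H_{kl}H_{lj}$, Lemma 1 bounds its coefficient of $h_l^2$ by $6H_{kl}H_{lj}$. By the definition and (7),
$$\dot H_{kj}^2\le H_{kj}V_{kj},\qquad\mathbb E\ddot H_{kj}\le p\,\mathbb EV_{kj}.$$

The form $\sum_{k,j}\nu_kD_jV_{kj}$ is small, because (4) bounds its coefficient of $h_l^2$ by $6q_lu_l$. By Cauchy–Schwarz,
$$\dot u_k=\sum_jH_{kj}b_j+u_k^\circ,\qquad\text{where}\quad u_k^\circ=\sum_j\dot H_{kj}D_j,\quad(u_k^\circ)^2\le u_k\sum_jD_jV_{kj}.$$
Next, $\ddot u_k=\sum_j(\ddot H_{kj}D_j+2\dot H_{kj}b_j)$, and $2\dot H_{kj}b_j\le D_jV_{kj}+H_{kj}b_j^2/D_j$. With (6), this yields
$$\mathbb E\sum_k\nu_k\ddot u_k\le O(p\tau)+\mathbb E|\beta|^2.\tag{8}$$

For $f_k$, put
$$\widetilde V_k=V_{kk}+\sum_j\big(H_{kj}^2h_j^2+\psi_jH_{kj}V_{kj}\big).$$
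Since $\sum_j\psi_jH_{kj}H_{lj}\le f_kf_l$, its coefficient of $h_l^2$ is at most $7H_{kl}^2+6H_{kl}f_kf_l$. By (4) and the definition of $w_l$, the form $\sum_k\nu_k\widetilde V_k/f_k$ is small. Differentiating $f_k^2$ gives
$$2f_k\dot f_k=\dot H_{kk}+\sum_j\big(\psi_j'h_jH_{kj}^2+2\psi_jH_{kj}\dot H_{kj}\big),$$
$$2f_k\ddot f_k\le\ddot H_{kk}+\sum_j\big(-2ah_j^2H_{kj}^2+4\psi_j'h_jH_{kj}\dot H_{kj}+2\psi_j\dot H_{kj}^2+2\psi_jH_{kj}\ddot H_{kj}\big).$$
The first line, Cauchy–Schwarz and $(\psi')^2\le8\psi$ give $\dot f_k^2=O(\widetilde V_k)$. In the second line, use
$$4|\psi_j'h_jH_{kj}\dot H_{kj}|\le16h_j^2H_{kj}^2+2\psi_j\dot H_{kj}^2 .$$
We obtain
$$\mathbb E\sum_k\nu_k\ddot f_k\le-a\,\mathbb E\sum_{k,j}\nu_k\frac{H_{kj}^2}{f_k}h_j^2+O(p\tau).\tag{9}$$

**Step 6: The term $g_k$.** Put $\xi=\mathbf h+b$. Then $\dot P=R\xi R-G\mathbf hG$, so $\dot P_{kk}=X_k+Y_k$ with
$$X_k=\sum_lb_lG_{kl}G_{lk},\qquad Y_k=(P\xi P+P\xi G+G\xi P)_{kk}.$$
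Positivity of $P$ gives $\|P_{kl}\|^2\le g_kg_l$. The matrix coefficient of $h_l$ or $b_l$ in $Y_k$ therefore has squared $|\cdot|_k$-norm
$$O\big(g_kg_l(|P_{kl}|_k^2+H_{kl})\big).$$
By (4), the form $\sum_k\nu_k|Y_k|_k^2/g_k$ is small. By (2),
$$\|X_k\|^2\le\|(GDG)_{kk}\|\sum_lH_{kl}\frac{b_l^2}{D_l}\le2g_k\sum_lH_{kl}\frac{b_l^2}{D_l}.$$
Hence $\sum_k\nu_k|X_k|_k^2/g_k\le6|\beta|^2$, by (6). Lemma 2 now gives
$$\mathbb E\sum_k\nu_k\,g''(P_{kk})[\dot P_{kk},\dot P_{kk}]\le O(p)\big(\tau+\mathbb E|\beta|^2\big).$$

The remaining part of $\ddot g_k$ is $\operatorname{tr}(\Gamma_k\ddot P_{kk})$. By (7) and the choice of $Q$,
$$\mathbb E\ddot P=2R\;\mathbb E[\xi R\xi-\mathbf hG\mathbf h]\;R .$$
We have $bG\mathbf h+\mathbf hGb\preceq bD^{-1}b+\mathbf hGDG\mathbf h$. Together with (2), this gives
$$\xi R\xi-\mathbf hG\mathbf h=\xi P\xi+bGb+bG\mathbf h+\mathbf hGb\;\preceq\;\xi P\xi+2\,\mathbf hP\mathbf h+2\,bD^{-1}b .$$
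Apply the positive linear functional $\Theta\mapsto\sum_k\nu_k\operatorname{tr}\big(\Gamma_k(R\Theta R)_{kk}\big)$ to the right side. By (4), the first two terms become forms with diagonal coefficients $O(q_lg_l)$, so they are small. The third becomes at most $2|\beta|^2$. Altogether,
$$\mathbb E\sum_k\nu_k\ddot g_k\le O(p)\big(\tau+\mathbb E|\beta|^2\big).\tag{10}$$

**Step 7: The vector $\beta$ is short.** Steps 5 and 6 show that
$$\dot F_k=\sum_lC_{kl}b_l+F_k^\circ,$$
where
$$0\le C_{kl}=H_{kl}+|G_{kl}|_k^2\le4H_{kl},\qquad F_k^\circ=u_k^\circ+\dot f_k+\operatorname{tr}(\Gamma_kY_k).$$
They also show that $\sum_k\nu_k(F_k^\circ)^2/F_k$ is small. Here we use $|\operatorname{tr}(\Gamma_kY_k)|^2\le3|Y_k|_k^2$.

Call a pair $(k,l)$ *heavy* if $H_{kl}>192F_kF_l$, and *light* otherwise. The form
$$\sum_k\frac{\nu_k}{F_k}\Big(\sum_{l:\ (k,l)\text{ light}}C_{kl}b_l\Big)^2$$
is small, by (4). For heavy pairs, the definition of $f_k$ gives
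$$\sum_{l:\ (k,l)\text{ heavy}}H_{kl}m_l\le\frac{\sum_l\psi_lH_{kl}^2}{192F_k}\le\frac{F_k}{192}.$$
By Cauchy–Schwarz and (4),
$$\sum_k\frac{\nu_k}{F_k}\Big(\sum_{l:\ (k,l)\text{ heavy}}C_{kl}b_l\Big)^2\le\frac{16}{192}\sum_{k,l}\nu_kH_{kl}\frac{b_l^2}{m_l}\le\frac{|\beta|^2}{12}.$$
Combining the three parts of $\dot F_k$, we get
$$\mathcal F:=\sum_k\nu_k\dot F_k^2/F_k\le(\text{a small form})+|\beta|^2/4 .$$
On the other hand, tangency means $b_k=\psi_k'F_kh_k+\psi_k\dot F_k$. This gives $|\beta|^2\le16\sum_kw_kh_k^2+2\mathcal F$. Since $\sum_kw_kh_k^2$ is small, the two inequalities imply
$$\mathbb E|\beta|^2=O(\tau),\qquad\mathbb E\mathcal F=O(\tau).\tag{11}$$

Let $\Omega$ be the covariance of $\gamma$. Then $0\preceq\Omega\preceq I$, and $\operatorname{tr}\Omega+\mathbb E|\beta|^2=\operatorname{tr}\Pi\ge|\Lambda|$. Hence
$$\|I-\Omega\|_2^2\le\operatorname{tr}(I-\Omega)=O(\tau).\tag{12}$$

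**Step 8: The contradiction.** Since $w_l\ge q_lF_l$, we have
$$\sqrt{q_lq_j}\,\|Q_{lj}\|\le|\Omega_{lj}|\sqrt{m_lm_jH_{lj}}.$$
Also $\sqrt{H_{ll}}\le F_l$ and $\sum_jH_{lj}m_j\le F_l$. So (12) gives
$$\sum_lq_l\hat e_l\le\sum_lm_l\sqrt{H_{ll}}+\|I-\Omega\|_2\Big(\sum_{l,j}m_lm_jH_{lj}\Big)^{1/2}=O(\tau).$$
The mixed term of (5) is at most $8\sum_kw_kh_k^2+\mathcal F$, which has expectation $O(\tau)$. Taking expectations in (5) and using (8)–(11), we find
$$0\le-a\,\mathbb E\sum_lw_lh_l^2+O(p\tau).$$
By (3), $\psi_lF_l^2\le8/a^2$. Therefore, for $K$ large, (12) gives
$$\mathbb E\sum_lw_lh_l^2=\sum_l\psi_lF_l^2\,\Omega_{ll}\ge\tau-\frac8{a^2}\operatorname{tr}(I-\Omega)\ge\frac\tau2 .$$
Thus $0\le-Kp\tau/2+O(p\tau)$, which is false when $K$ is a sufficiently large absolute constant. $\Box$

### 3.2 The case of many rounds

We state the next results for two matrices. The second will be used to count the rebels.

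**Theorem 2 (higher-order Kadison–Singer).** *There is an absolute constant $C$ with the following property. Let $W_1,W_2$ be $\delta$-flat $n\times n$ matrices, let $z^0\in[-1,1]^n$, and let $T\ge1$ be an integer. Then there is $s\in\{\pm1\}^n$ such that $\Delta=\operatorname{diag}(s-z^0)$ satisfies*
$$\|(W_i\Delta)^tW_i\|\le\big(C\sqrt\delta\,\log(2T)\big)^t\qquad(i=1,2;\ 1\le t\le T).$$

**Proof.** Put $r=4(T+2)$, and choose an even $p\ge4$ with $2^p\ge r$ and $p=O(\log 2T)$. Let $a=Kp$ and $\mu=12a\sqrt\delta$. We prove the bound $(8\mu)^t$. It is trivial if $\mu\ge1$, because $\|\Delta\|\le2$. So assume $\mu<1$.

Let $Z$ be the nilpotent shift of size $T+2$. Define block matrices $Y$ and $M$ by
$$Y_{kl}=\mu^{-1}\big((W_1)_{kl}Z\oplus(W_2)_{kl}Z\big),\qquad M_{kl}=\begin{pmatrix}0&Y_{kl}\\Y_{lk}^*&0\end{pmatrix}.$$
Then $M$ is odd, and
$$\|M\|\le1/\mu,\qquad\|M_{kl}\|\le\delta/\mu,\qquad\sum_l\|M_{kl}\|^2\le4\delta/\mu^2 .$$
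These are the hypotheses of Theorem 1 with $\omega=\mu/4$. Let $s$ be the signing it provides.

After a permutation of coordinates, the upper right corner of $(I-M\Xi_s)^{-1}M$ is
$$\bigoplus_{i=1,2}\ \sum_{t=0}^T\mu^{-t-1}(W_i\Delta)^tW_i\otimes Z^{t+1}.$$
Each matrix $\mu^{-t-1}(W_i\Delta)^tW_i$ is a submatrix of this one, so its norm is at most $8/\mu$. Hence $\|(W_i\Delta)^tW_i\|\le8\mu^t\le(8\mu)^t$ for $1\le t\le T$. $\Box$

An orthogonal projection with diagonal entries at most $\delta$ is $\delta$-flat. For such a projection, the case $T=1$, $z^0=0$ is Weaver's statement with the optimal order $\sqrt\delta$. For every fixed $T$, Theorem 2 gains a full factor of order $\sqrt\delta$ from each occurrence of the signs, with no self-adjointness assumption.

**Corollary 1.** *There is an absolute constant $C'$ with the following property. Let $0<\delta\le1$ and*
$$\varepsilon=C'\sqrt\delta\,\log\log(16/\delta).$$
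*For all $\delta$-flat $n\times n$ matrices $W_1,W_2$ and all $z^0\in[-1,1]^n$, there is $s\in\{\pm1\}^n$ such that, for $i=1,2$ and every $t\ge0$,*
$$\|(W_i\Delta)^tW_i\|\le\varepsilon^t,\qquad\|(W_iS)^tW_i\|\le(\|z^0\|_\infty+\varepsilon)^t .$$
*Here $S=\operatorname{diag}(s)$ and $\Delta=\operatorname{diag}(s-z^0)$. In particular, every $\delta$-flat matrix $W$ has a row signing with $\rho(SW)\le\varepsilon$.*

**Proof.** We may assume $C\ge2$. Apply Theorem 2 with $T=1+\lceil\log_2(1/\delta)\rceil$, and put $\varepsilon_0=C\sqrt\delta\log(2T)$. Then $2^T\varepsilon_0\ge1$, so
$$\|(W_i\Delta)^{T+1}\|\le2\varepsilon_0^T\le(2\varepsilon_0)^{T+1}.$$
Dividing $t$ by $T+1$ with remainder gives $\|(W_i\Delta)^tW_i\|\le(2\varepsilon_0)^t$ for every $t$. For a suitable $C'$ we have $2\varepsilon_0\le\varepsilon$.

For the second bound, substitute $S=\operatorname{diag}(z^0)+\Delta$ and expand. The factors $\operatorname{diag}(z^0)$ cut each resulting word into pieces of the form $(W_i\Delta)^jW_i$ with $j\ge0$. A word with $k$ factors $\Delta$ therefore has norm at most $\|z^0\|_\infty^{t-k}\varepsilon^k$. Summing over all words gives the bound.

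The last claim follows by taking $z^0=0$, since $(SW)^{t+1}=S(WS)^tW$. $\Box$

### 3.3 The society with partial rebels

**Theorem 3.** *Suppose that the learning topology $A$ is irreducible and $\delta$-dispersed, with $\delta\le1$. Let $\alpha\in[0,1/2]$, let $\varepsilon$ be as in Corollary 1, and put $\kappa=1-2\alpha+\varepsilon$. There is a placement of rebels with the following properties.*

*(i) The fraction of rebels differs from $\alpha$ by at most $\varepsilon/2$.*

*(ii) We have $\rho(SA)\le\kappa$. Moreover, for every confidence level, all initial opinions and all $t\ge0$,*
$$\big\|x(t)-\tfrac12\mathbf 1\big\|_\pi\le\max\{1,\kappa^{-1}\}\,\big(\lambda+(1-\lambda)\kappa\big)^t\,\big\|x(0)-\tfrac12\mathbf 1\big\|_\pi .$$

*(iii) If the network is undirected, that is, $\overleftarrow A=A$, then every $\zeta\in\sigma(SA)$ with $|\zeta|>\varepsilon$ satisfies*
$$\operatorname{dist}\big(\zeta,(1-2\alpha)\sigma(A)\big)\le\frac{(1-2\alpha)\,\varepsilon}{|\zeta|-\varepsilon}.$$

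**Proof.** Let $W=\operatorname{diag}(\pi)^{1/2}A\operatorname{diag}(\pi)^{-1/2}$. Jensen's inequality gives $\|W\|\le1$. Also $W_{jk}^2=A_{jk}\overleftarrow A_{kj}$, and both $A$ and $\overleftarrow A$ are stochastic with entries at most $\delta$. So $W$ is $\delta$-flat. Since $\delta\ge1/n$, the matrix $W_2=\mathbf 1\mathbf 1^T/n$ is also $\delta$-flat. Apply Corollary 1 to $W$ and $W_2$ with $z^0=(1-2\alpha)\mathbf 1$.

(i) We have $\big|\frac1n\sum_js_j-(1-2\alpha)\big|=\|W_2\Delta W_2\|\le\varepsilon$.

(ii) For $j\ge1$, Corollary 1 gives $\|(SW)^j\|\le\kappa^{j-1}$. The operator norm of $(SA)^j$ with respect to $\|\cdot\|_\pi$ equals $\|(SW)^j\|$. Now expand the power in (1) by the binomial theorem.

(iii) Here $W$ is symmetric, and $SA$ is similar to $WS=(1-2\alpha)W+W\Delta$. Let $v$ be a unit eigenvector of $WS$ for $\zeta$. Then $(\zeta I-W\Delta)v=(1-2\alpha)Wv$. Since $\rho(W\Delta)\le\varepsilon<|\zeta|$, a Neumann series gives
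$$\zeta v-(1-2\alpha)Wv=(1-2\alpha)\sum_{t\ge1}\zeta^{-t}(W\Delta)^tWv .$$
The right side has norm at most $(1-2\alpha)\varepsilon/(|\zeta|-\varepsilon)$. The claim follows from the spectral theorem. $\Box$

### 3.4 Further discussions

The guarantee of Theorem 3 is nearly the best possible.

**Proposition 1.** *(i) If $A$ has zero diagonal, then every placement has $\rho(\lambda I+(1-\lambda)SA)\ge\lambda$.*

*(ii) On the complete graph with $d+1$ players and equal weights $1/d$, every placement with a fraction $\alpha$ of rebels has*
$$\rho(SA)\ge\max\{d^{-1/2},\ |1-2\alpha|-d^{-1/2}\}.$$

**Proof.** (i) The matrix has trace $n\lambda$.

(ii) If all players have the same type, then $\rho(SA)=1$. Otherwise, suppose there are $n_+$ conformists and $n_-$ rebels. On vectors that are constant on each type, $SA$ acts as
$$\frac1d\begin{pmatrix}n_+-1&n_-\\-n_+&1-n_-\end{pmatrix}.$$
This matrix has determinant $1/d$, and its trace has modulus at least $|1-2\alpha|$. So one eigenvalue has modulus at least $d^{-1/2}$, the other has modulus at most $d^{-1/2}$, and both bounds follow. $\Box$

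By part (i), the rate $\lambda+(1-\lambda)\varepsilon$ obtained at $\alpha=1/2$ is within $\varepsilon$ of the best possible rate on each individual network with zero diagonal. By part (ii), no error term smaller than order $\sqrt\delta$ can hold for all networks.

The rebels do have to be chosen. Consider many cliques of size $d+1$, joined by links of negligible weight. If the number of cliques is much larger than $2^d$, a uniformly random placement is likely to leave one clique without rebels. By continuity of eigenvalues, $\rho(SA)$ is then close to 1.

The bound on single entries in Definition 2 is also needed. Take $A=\theta I+(1-\theta)\mathbf 1\mathbf 1^T/n$ with $\theta=n^{-1/2}$. This is a contraction whose rows and columns have squared norm at most $2/n$. For any placement containing both types, the corresponding $2\times2$ matrix has determinant $-\theta$. Hence every placement has $\rho(SA)\ge n^{-1/4}$, far above the order $n^{-1/2}$ of the row norms.

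## 4 Conclusions

When influence is dispersed, well-placed rebels lead a society to the doctrine of the mean at a rate that does not depend on its size or its bottlenecks. Up to the error $\varepsilon$, the guaranteed rate is the one on a complete graph. The reason is that a single choice of signs can produce a Kadison–Singer cancellation in every round of updating.

Three questions remain open.

1. We have not removed the factor $\log\log(16/\delta)$. It comes from the Schatten exponent needed to follow about $\log(1/\delta)$ rounds at once.
2. For directed networks we assume that the time-reversed weights are small too. We do not know whether this is necessary.
3. Our proof establishes existence. We do not claim a polynomial-time algorithm for finding the rebels.
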